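# On the Boosting Ability of Top-Down Decision Tree Learning with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a greedy, best-first decision tree algorithm for two classes that is run repeatedly on the same data. Each run receives the probabilities predicted by the previous tree as one extra attribute. No example is reweighted or relabeled.

Suppose that a finite class of node functions has advantage $\gamma$ over random guessing on every distribution. A single tree can then need $(1/\epsilon)^{\Omega(1/\gamma^2)}$ nodes to reach error $\epsilon$. We prove that with feedback a total of $\mathrm{poly}(1/\gamma,\log(1/\epsilon))$ nodes suffices, under either the entropy criterion or the square-root criterion of Kearns and Mansour. Under the Gini criterion, $\mathrm{poly}(1/\gamma,1/\epsilon)$ nodes suffice and $\Omega(1/(\gamma^2\epsilon))$ can be necessary. For the square-root criterion, trees of size $\gamma^{-O(1)}\log(1/\epsilon)$ suffice, and size $\Omega(\log(1/\epsilon)/\gamma)$ can be necessary however many rounds are used.

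The main tool needs no weak learning assumption. For every smooth criterion with negative second derivative, the loss of a greedy tree exceeds that of any attribute it may threshold by at most an inverse power of the tree size, times the initial impurity. The exponents are absolute constants, but far from practical.

## 1 Introduction

Kearns and Mansour [10] proved that the top-down heuristics behind CART and C4.5 [2, 16] are boosting algorithms. Their best bound on tree size is exponential in $1/\gamma^2$ and polynomial in $1/\epsilon$. In contrast, AdaBoost [5] combines only $O(\log(1/\epsilon)/\gamma^2)$ weak hypotheses. They attributed this gap to the use of a single tree rather than to greedy search. They also argued that the splitting criterion should matter a great deal.

We examine both suggestions without altering the search. After growing a tree, we append its predicted probability to each example and grow a new tree from scratch. This is an old practice. It is a simple case of stacking and of cascade generalization [19, 6], and it is how the layers of a deep forest communicate [20].

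Published analyses of this practice concern consistency [13], variants that reweight the data [14], or trees with cuts at fixed positions [1]. Arnould, Boyer and Scornet [1] experiment with two rounds of CART, but regard the analysis of such stacks as out of reach.

We prove that, under the weak learning assumption of [10], feedback removes the exponential gap. With the entropy or the square-root criterion, the number of nodes is polynomial in $1/\gamma$ and $\log(1/\epsilon)$, and the number of examples is nearly linear in $1/\epsilon$. For the square-root criterion and sufficiently large trees, the worst-case number of rounds is optimal, including its leading constant. The Gini criterion can need a number of nodes linear in $1/\epsilon$. So with feedback, the choice of criterion makes an exponential difference.

The obstacle is that a new tree need not use the new attribute. It may prefer other tests and lose what earlier rounds learned. A round gains only about $\gamma^2$, so it must recover the previous prediction to about that accuracy, whatever other tests compete for its attention. Most of the paper is spent showing that it does so with polynomially many splits.

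## 2 Top-Down Learning with Feedback

Examples $(x,y)$, with $y\in\{0,1\}$, are drawn from a distribution $P$. Let $F$ be a finite class of boolean functions on the input space $X$.

A *criterion* is a continuous function $G$ on $[0,1]$ with $G(0)=G(1)=0$, such that $\omega=-G''$ is continuous and positive on $(0,1)$. The three *standard* criteria are
$$G(q)=4q(1-q)\ \text{(Gini)},\qquad G(q)=H(q)\ \text{(entropy, in bits)},\qquad G(q)=2\sqrt{q(1-q)}\ \text{(square root)}.$$

For a node $v$, let $w_v$ be the probability of reaching $v$, let $\mathbf E_v$ denote expectation conditioned on reaching it, and let $q_v=\mathbf E_v[y]$. The *impurity* of $v$ is $\mathcal G_v=w_vG(q_v)$. The impurity $G(T)$ of a tree is the sum over its leaves. The tree predicts $q_T(x)=q_\ell$, where $\ell$ is the leaf reached by $x$, and classifies by the majority label. For the standard criteria, its error satisfies $\mathrm{err}(T)\le G(T)/2$.

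Suppose a test sends fractions $\tau_0,\tau_1$ of $v$ to children with means $q_0,q_1$. Its *local drop* is $G(q_v)-\tau_0G(q_0)-\tau_1G(q_1)$. Let $g_v$ be the largest local drop among the available tests.

The algorithm $\mathbf{TopDown}_{F,G}(t)$ of [10] starts from the one-leaf tree $T_0$ and takes $t$ steps. Each step splits a leaf that maximizes the *weighted drop* $w_\ell g_\ell$, using a best test. Ties are broken arbitrarily, and a step does nothing if all drops are zero. We write $T_j$ for the tree after $j$ steps.

A *score* is a function $S:X\to[0,1]$ with finite range. We write $F[S]$ for $F$ together with all threshold tests $\mathbf 1[S>\theta]$. Figure 1 gives the algorithm that we study.

> $\mathbf{Feedback}_{F,G}(t,K)$:
>
> 1. Let $S$ be the constant $1/2$.
> 2. **repeat** $K$ times:
> 3. $\quad T\leftarrow\mathbf{TopDown}_{F[S],G}(t)$.
> 4. $\quad S\leftarrow q_T$.
> 5. Output the classifier $\mathbf 1[S>1/2]$.
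>
> Figure 1: Algorithm $\mathbf{Feedback}_{F,G}(t,K)$.

The output has at most $Kt$ internal nodes and is evaluated by applying the trees in order. As in [10], this is an idealization with no pruning. Probabilities are computed exactly unless we say that a sample is used.

We measure a score by the loss associated with $G$, written in Schervish's integral form [18]:
$$\mathcal L(S)=\mathbf E\int_0^1\Big(\theta(1-y)\mathbf 1[S>\theta]+(1-\theta)y\,\mathbf 1[S\le\theta]\Big)\,\omega(\theta)\,d\theta. \tag{1}$$
When $0<S<1$, the integral equals $G(S)+G'(S)(y-S)$. For the standard criteria this gives, respectively, four times the squared loss, the logarithmic loss, and the exponential loss of AdaBoost (compare [17]). For every tree,
$$\mathcal L(q_T)=G(T). \tag{2}$$

## 3 The Weak Hypothesis Assumption

We use the assumption of [10].

**Definition 1** *A target $f:X\to\{0,1\}$ satisfies the* **Weak Hypothesis Assumption** *with advantage $\gamma$ if, under every distribution on $X$, some $h\in F$ disagrees with $f$ with probability at most $1/2-\gamma$.*

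Kearns and Mansour apply the assumption to the *balanced distribution* at a node. This is the conditional distribution there, rescaled to give each class mass $1/2$. They obtain error $\epsilon$ from one tree when $\ln t$ is of order $\log(1/\epsilon)/\gamma^2$ for the square root, $\log^2(1/\epsilon)/\gamma^2$ for entropy, and $1/(\gamma^2\epsilon^2)$ for Gini.

A known way to avoid exponential size is to merge leaves. Mansour and McAllester [15] do so to obtain branching programs of size $\mathrm{poly}(1/\gamma,\log(1/\epsilon))$. Related algorithms tolerate noise [9] or give multicalibration [7], and [8] boosts with augmented features through additive updates. All of these are designed to carry the current prediction into the next round. The output of **Feedback** is also a branching program, but nothing in the algorithm enforces this preservation. We do not improve on the size bounds of the purpose-built algorithms.

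The closest guarantee that we know for an ordinary greedy tree is that of Klusowski and Tian [12]. Their tree competes with additive functions of bounded variation, which is a richer class than we need. Its excess loss, however, is inversely proportional to depth. Making that bound smaller than $\gamma^2$ would again take exponential size.

## 4 Statement of the Main Results

Put $\mu=\sqrt{1-4\gamma^2}$ and $\kappa=\ln 2/\ln(1/\mu)$. For $\gamma\le1/8$ we have
$$1/2\le 2\gamma^2\kappa\le\ln 2. \tag{3}$$

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\gamma,\epsilon\in(0,1/8]$, let $F$ be finite, and let $y=f(x)$, where $f$ satisfies the Weak Hypothesis Assumption with advantage $\gamma$. Define $t_*$ and $W$ as follows.*

| Criterion | $t_*$ | $W$ |
|---|---|---|
| square root | $\gamma^{-C}\ln(1/\epsilon)$ | $\kappa\ln(1/\epsilon)$ |
| entropy | $(\ln(1/\epsilon)/\gamma)^{C}$ | $\ln^2(4/\epsilon)/(2\gamma^2)$ |
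| Gini | $(\gamma\epsilon)^{-C}$ | $1/(\gamma^2\epsilon)$ |

*For every input distribution, $\mathbf{Feedback}_{F,G}(t,K)$ has error at most $\epsilon$, provided that*
$$t>t_*\qquad\text{and}\qquad K\ln(t/t_*)\ge W. \tag{4}$$
*The same holds with probability at least $1-\delta$ if the algorithm is run on the empirical distribution of at least $C\big(Kt\ln(|F|+t)+\ln(1/\delta)\big)/\epsilon$ independent examples.*

Taking $t=\lceil3t_*\rceil$ and $K=\lceil W\rceil$ gives the upper bounds in the abstract. The next theorem limits how far they can be improved.

**Theorem 4.2** *Let $\gamma,\epsilon\in(0,1/8]$. Each of the following holds on some instance with finite $F$ that satisfies the Weak Hypothesis Assumption with advantage $\gamma$. The instance depends on $\gamma$ and $\epsilon$ in (a) and (c), and on $\gamma$ and $t$ in (b).*

*(a) However the $K$ trees of at most $t$ internal nodes are chosen, error $\epsilon$ requires $K\ln(t+1)\ge(1-o(1))\,\kappa\ln(1/\epsilon)$. Here $\gamma$ is fixed and $\epsilon\to0$.*

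*(b) With the square-root criterion, $\mathbf{Feedback}_{F,G}(t,K)$ has error at least $\frac12e^{-20\gamma t}$ for every $K$.*

*(c) With the Gini criterion, $\mathbf{Feedback}_{F,G}(t,K)$ reaches error $\epsilon$ only if $Kt\ge1/(1600\gamma^2\epsilon)$.*

Consider the square-root criterion with $\gamma$ fixed. By (b), $t_*$ has the right order in $\epsilon$. By (a), when $t$ is superpolynomial in $\log(1/\epsilon)$, the number of rounds in (4) is optimal up to a factor $1+o(1)$ and rounding. In that range, $K$ greedy trees of size $t$ match the worst-case guarantee of the best single tree of size $t^{K(1-o(1))}$.

Part (c) separates Gini from the other two criteria when feedback is used. It does not separate them for a single tree.

The upper bounds rest on the following theorem, which makes no assumption about the labels or the other tests.

**Theorem 4.3** *There is an absolute constant $C_0$ with the following property. Let $G$ be any criterion, $P$ any distribution on $X\times\{0,1\}$, $F$ any finite class and $S$ any score. Let $T_0,T_1,\dots$ be a run of $\mathbf{TopDown}_{F[S],G}$. Then for every $\eta\in(0,1/2]$ and $t_0\ge0$,*
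$$G(T_t)\le\mathcal L(S)+\eta\,G(T_{t_0})\qquad\text{whenever}\qquad t\ge(t_0+1)\,\eta^{-C_0}.$$

Increasing transformations do not change threshold tests. So the tree competes with the best increasing recalibration of $S$.

## 5 Proof of the Upper Bounds

Sections 5.1 to 5.4 prove Theorem 4.3, and Sections 5.5 and 5.6 deduce Theorem 4.1. Theorem 4.2 is proved in the Appendix.

We may assume $\mathcal L(S)<\infty$. Fix a run. To each node that it splits, assign the test that it uses. To each other node with $g_v>0$, assign any best test, and continue recursively. We call the result the *greedy tree*. A subscript $i\in\{0,1\}$ refers to a child in this tree.

### 5.1 Reduction to a Bounded Criterion.

Balancing the classes has the same effect as changing the criterion.

**Lemma 5.1** *Suppose $q=\mathbf E[y]\in(0,1)$, and let $\tilde P$ be the balanced distribution. There are a criterion $\tilde G\le1$ and a strictly increasing transform $\tilde S$ of $S$ such that replacing $(P,G,S)$ by $(\tilde P,\tilde G,\tilde S)$ divides $\mathcal L(S)$ and the impurity of every node by $2G(q)$. For the square-root criterion, $\tilde G=G/2$.*

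**Proof:** A node with class masses $p_+,p_-$ has impurity
$$\hat G(p_+,p_-)=(p_++p_-)\,G\big(p_+/(p_++p_-)\big).$$
This function is concave and homogeneous of degree one, and its Hessian vanishes only in the radial direction. Hence
$$\tilde G(z)=\hat G\big(qz,(1-q)(1-z)\big)/G(q)$$
is a criterion. Since $\tilde G(1/2)=1/2$, concavity and nonnegativity give $\tilde G\le1$. Balancing changes the masses to $p_+/(2q)$ and $p_-/(2(1-q))$, which gives the claim about impurities.

Define $\tilde S$ by requiring $(q\tilde S,(1-q)(1-\tilde S))$ to be proportional to $(S,1-S)$. The losses of a prediction $s$ on the two classes are the partial derivatives of $\hat G$ at $(s,1-s)$. The chain rule therefore gives the claim about the loss, and the values $s\in\{0,1\}$ follow by taking limits. The last assertion is a direct substitution. □(Lemma 5.1)

This replacement leaves the run unchanged. Our first goal is therefore the following statement, for $\eta\le1/2$:
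$$\text{if } G\le1,\text{ then } G(T_t)\le\mathcal L(S)+3\eta\text{ for some }t=\eta^{-O(1)}. \tag{5}$$
All implied constants are absolute.

### 5.2 Constraints on the Excess Loss from the Threshold Tests.

For $0<q<1$, write
$$D(r\|q)=G(q)+G'(q)(r-q)-G(r)=\int_q^r(r-\theta)\,\omega(\theta)\,d\theta\ \ge0 .$$
The local drop of a split at $v$ equals $\sum_i\tau_iD(q_i\|q_v)$.

We compare the constant $q_v$ with $S$ one threshold at a time. The difference between their expected integrands in (1) is $u_v(\theta)\omega(\theta)$, where
$$u_v(\theta)=\mathbf E_v\big[(y-\theta)\mathbf 1[S>\theta]\big]-(q_v-\theta)^+ .$$
Let $u_v^+$ and $u_v^-$ be its positive and negative parts, and put
$$a_v=\int u_v^+\omega,\qquad b_v=\int u_v^-\omega,\qquad A(T)=\sum_\ell w_\ell a_\ell,\qquad B(T)=\sum_\ell w_\ell b_\ell .$$
Thus $A$ measures where the tree is behind $S$, and $B$ measures where it is ahead. The integrand of (1) is nonnegative, so $a_v\le G(q_v)$ and $b_v<\infty$. Also
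$$G(T)-\mathcal L(S)=A(T)-B(T). \tag{6}$$

A split subtracts a tent-shaped function from $u_v$, as in the potential picture of Chacon and Walsh [4]:
$$u_v-\sum_i\tau_iu_i=\chi_v,\qquad \chi_v(\theta)=\sum_i\tau_i(q_i-\theta)^+-(q_v-\theta)^+\ge0,\qquad\int\chi_v\,\omega=g_v. \tag{7}$$
The negative part is a convex nonincreasing function, so $\sum_i\tau_iu_i^-\ge u_v^-$ pointwise. Consequently
$$\pi_v:=\sum_i\tau_ib_i-b_v\ge0,\qquad \sum_i\tau_ia_i=a_v+\pi_v-g_v\le a_v+\pi_v. \tag{8}$$
Splitting $v$ raises $B$ by $w_v\pi_v$. In particular, $B$ never decreases.

**Lemma 5.2** *Write $q=q_v$ and $g=g_v$. If $g=0$ then $a_v=0$. Otherwise:*

*(i) $a_v\le4g\big(2+\log_2(G(q)/g)\big)\le12\sqrt{g\,G(q)}$.*

*(ii) For each integer $J\ge0$, the interval $I=\{\theta:D(\theta\|q)\le2^Jg\}$ satisfies $\int_Iu_v^+\omega\le4(J+2)g$.*

**Proof:** Pure nodes have $a_v=g_v=0$, so assume $0<q<1$. We show that the thresholds $\theta>q$ contribute at most half of each bound. The thresholds $\theta<q$ are symmetric, with the labels exchanged and the event $S\le\theta$ in place of $S>\theta$.

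Let $d(z)=D(z\|q)$. Fix $\theta>q$ with $u_v(\theta)>0$. Let $\tau$ be the probability at $v$ that $S>\theta$, and let $r=\mathbf E_v[y\mid S>\theta]$. This test is available, so
$$u_v(\theta)=\tau(r-\theta),\qquad r>\theta,\qquad \tau\,d(r)\le g .$$
This is impossible if $g=0$.

(i) The function $\bar d(z)=q\,d(z)/z$ increases on $[q,1]$. It satisfies $\bar d(1)\le G(q)$, because $G(q)=qD(1\|q)+(1-q)D(0\|q)$. For $0\le j\le\lceil\log_2(G(q)/g)\rceil$, let $z_j$ be the largest point of $[q,1]$ with $\bar d(z_j)\le2^jg$. The last of these points is $1$.

Let $j$ be least with $r\le z_j$. The number $\sigma=\tau r/q$ satisfies $\sigma\le1$ and $\sigma\bar d(r)\le g$, so $\sigma\le2^{1-j}$. Hence
$$u_v(\theta)=\sigma q(1-\theta/r)\le2^{1-j}q\,(1-\theta/z_j)^+ .$$
The right side has $\omega$-integral $2^{1-j}\bar d(z_j)\le2g$ over $[q,1]$. Summing over $j$ gives the first inequality. The second follows from $2+\log_2z\le3\sqrt z$ for $z\ge1$.

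(ii) Let $r_j$ be the largest point of $[q,1]$ with $d(r_j)\le2^jg$, and suppose $\theta\le r_J$.

If $r\le r_J$, let $j$ be least with $r\le r_j$. Then $\tau\le2^{1-j}$ and $u_v(\theta)\le2^{1-j}(r_j-\theta)^+$. Each of these $J+1$ functions has $\omega$-integral at most $2g$ over $[q,1]$.

If $r>r_J$, convexity gives $d(r)\ge2^Jg+d'(r_J)(r-r_J)$. Therefore
$$u_v(\theta)=\tau(r-r_J)+\tau(r_J-\theta)\le g/d'(r_J)+2^{-J}(r_J-\theta).$$
The right side has $\omega$-integral $2g$ over $[q,r_J]$. The total is at most $2(J+2)g$. □(Lemma 5.2)

Until (5) is proved, assume $G\le1$. Call $v$ *active* if $a_v\ge\eta$, and set
$$\lambda=\eta^2/144,\qquad \Lambda=4\big(2+\log_2(1/\lambda)\big).$$
Then $e^\Lambda=\eta^{-O(1)}$. By part (i), every active node satisfies
$$g_v\ge\lambda\qquad\text{and}\qquad a_v\le\Lambda g_v. \tag{9}$$

Inserting (9) into a recurrence like those of [10] would give a tree of size $\exp(O(\log^2(1/\eta)))$. The next two sections remove the square.

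### 5.3 A Stopped Random Walk.

Let $\rho>0$ be a parameter, fixed below. Let $U$ be the part of the greedy tree obtained by starting at the root and splitting every active leaf of weight at least $\rho$, for as long as possible. Each split lowers the impurity by at least $\rho\lambda$, so $U$ is finite.

Consider the following walk on $U$. At a leaf it stops. At an internal node $v$ it continues with probability
$$s_v=\frac{a_v}{a_v+\Lambda\pi_v}$$
and otherwise stops. If it continues, it moves to child $i$ with probability $\tau_i$. The walk thus tends to stop before splits that put the tree further ahead of $S$.

Let $Y$ be the sum of $D(q_{\rm child}\|q_{\rm parent})$ over all moves. Let $\Psi_v$ be the expectation of $\sqrt{\lambda+Y}$ for the walk started at $v$.

The next lemma says that the whole future motion of the walk is comparable to a single split. Its proof follows the usual truncation argument for martingale square functions [3].

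**Lemma 5.3** *There is an absolute constant $C_1\ge 1$ such that $\Psi_v\le C_1\sqrt{g_v}$ at every internal node $v$ of $U$.*

**Proof:** Let $\Pi_v$ be the expected sum of $\pi$ over the nodes from which the walk moves. We claim that $\Pi_v\le a_v/(\Lambda-1)$. This is clear at leaves. At internal nodes, induction and (8) give
$$\Pi_v=s_v\Big(\pi_v+\sum_i\tau_i\Pi_i\Big)\le s_v\Big(\pi_v+\frac{a_v+\pi_v}{\Lambda-1}\Big)=\frac{a_v}{\Lambda-1}.$$

Fix an internal node $v$ and write $g=g_v$. By (9), $\Pi_v\le2g$. Let $z$ be the node where the walk stops. Summing (7) over the moves gives, pointwise in $\theta$,
$$\mathbf E\sum\chi=u_v-\mathbf Eu_z\le u_v^++\big(\mathbf Eu_z^--u_v^-\big).$$
The term in parentheses is nonnegative and has $\omega$-integral $\Pi_v$. With $I$ as in Lemma 5.2(ii), it follows that
$$\mathbf E\sum\int_I\chi\,\omega\le(4J+10)g. \tag{10}$$

Define $\phi(r)=\int_{q_v}^r(r-\theta)\mathbf 1_I(\theta)\,\omega(\theta)\,d\theta$. This function is convex and nonnegative. It equals $D(r\|q_v)$ on $I$ and is at least $2^Jg$ outside $I$. Its divergence
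$$D_\phi(r\|r')=\phi(r)-\phi(r')-\phi'(r')(r-r')$$
is nonnegative, and equals $D(r\|r')$ when both points lie in $I$.

The values $q$ along the walk form a martingale. So the left side of (10) equals both $\mathbf E\phi(q_z)$ and the expected sum of $D_\phi$ over the moves. By Doob's maximal inequality, $q$ leaves $I$ with probability at most $(4J+10)2^{-J}$. By Markov's inequality, the same bound holds for the event that $q$ stays in $I$ and $Y>2^Jg$. Thus
$$\Pr[Y>2^Jg]\le(8J+20)2^{-J}.$$
Since $\lambda\le g$, we obtain
$$\Psi_v\le\sqrt g\,\Big(2+\sum_{J\ge0}2^{(J+1)/2}(8J+20)2^{-J}\Big),$$
and the series converges. □(Lemma 5.3)

Each split therefore uses up enough of $\Psi$ to pay for dividing the weight of the node, however unevenly it divides it.

**Lemma 5.4** *There is an absolute constant $\beta\in(0,1/8]$ such that, at every internal node $v$ of $U$,*
$$s_v\sum_i\tau_i^{1-\beta}\sqrt{\Psi_i}\le\sqrt{\Psi_v}.$$

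**Proof:** Put $D_i=D(q_i\|q_v)$ and $R=\sum_i\tau_i\sqrt{D_i+\Psi_i^2}$. The function $z\mapsto\sqrt{D_i+z^2}$ is convex, so Jensen's inequality gives $\Psi_v\ge s_vR$. Set
$$m_i=\tau_i\Psi_i/R,\qquad Q=\sum_i\tau_i^{1/2-\beta}\sqrt{m_i}.$$
The left side of the lemma is $s_v\sqrt R\,Q$, so it suffices to show $s_vQ^2\le1$. By Cauchy–Schwarz,
$$Q^2\le4^\beta(m_0+m_1)\le4^\beta. \tag{11}$$
This settles the case $s_v\le1/2$.

Otherwise $R\le2C_1\sqrt{g_v}$ by Lemma 5.3. Number the children so that $\tau_1D_1\ge g_v/2$. Put $\alpha=1/(\sqrt8\,C_1)$ and $M=1-m_0$. Then
$$M^2=m_1^2+\tau_1^2D_1/R^2\ge m_1^2+\alpha^2\tau_1. \tag{12}$$

Let $\tau_*=(\alpha/4)^4$. If $\tau_1\ge\tau_*$, then $1-m_0-m_1=M-m_1\ge\alpha^2\tau_*/2$. Choose $\beta$ so small that $4^\beta(1-\alpha^2\tau_*/2)\le1$. Then (11) gives $Q\le1$.

If $\tau_1<\tau_*$, the term of $Q$ with $i=0$ is at most $\sqrt{1-M}\le1-M/2$. By (12), the term with $i=1$ is at most
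$$\tau_1^{3/8}\sqrt{m_1}\le\tfrac12\big(m_1\alpha\sqrt{\tau_1}\big)^{1/2}\le M/2 .$$
Again $Q\le1$. □(Lemma 5.4)

### 5.4 From the Walk to the Size of the Tree.

Fix $\rho$ by the equation $2e^\Lambda\lambda^{-1/4}\rho^\beta=\eta$. Then $1/\rho=\eta^{-O(1)}$.

**Lemma 5.5** $A(U)\le2B(U)+2\eta$.

**Proof:** For a node $\ell$, let $Z_\ell$ be the sum of $\pi_v/a_v$ over its proper ancestors $v$. We divide the leaves of $U$ into three groups.

The inactive leaves contribute at most $\eta$ to $A(U)$.

Next consider the leaves with $Z_\ell\ge1$. By (8),
$$\sum_i\tau_ia_i\min(Z_i,1)\le(a_v+\pi_v)\min(Z_v+\pi_v/a_v,1)\le a_v\min(Z_v,1)+2\pi_v .$$
So $\sum_\ell w_\ell a_\ell\min(Z_\ell,1)$ starts at zero and grows by at most twice as much as $B$ at each split. These leaves therefore contribute at most $2B(U)$.

The remaining leaves have $w_\ell<\rho$ and $Z_\ell<1$. The product of the $s_v$ above a leaf is at least $e^{-\Lambda Z_\ell}$. Also $\Psi_\ell=\sqrt\lambda$ at leaves, and $\Psi_{\rm root}\le\sqrt2$ because $\mathbf EY\le G(T_0)\le1$. Iterating Lemma 5.4 gives
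$$\sum_\ell e^{-\Lambda Z_\ell}\,w_\ell^{1-\beta}\,\lambda^{1/4}\le2 .$$
Hence the remaining leaves have total weight at most $2e^\Lambda\lambda^{-1/4}\rho^\beta=\eta$. Each has $a_\ell\le1$. □(Lemma 5.5)

**Proof of Theorem 4.3:** We first prove (5). While the current tree does not contain $U$, one of its leaves has weighted drop at least $\rho\lambda$. So $T_j$ contains $U$ for all $j\ge j_0=\lceil1/(\rho\lambda)\rceil$. Write $B_0=B(U)$ and $E_j=G(T_j)-\mathcal L(S)$. By (6), (8) and Lemma 5.5,
$$E_j\le B_0+2\eta\quad\text{and}\quad B(T_j)\ge B_0\qquad(j\ge j_0).$$

Let $t=\lceil e^\Lambda(j_0+1)\rceil$, and suppose $E_t>3\eta$. For $j_0\le j<t$ we then have $A(T_j)>B_0+3\eta$, so the active leaves contribute more than $B_0+2\eta$ to $A(T_j)$. There are at most $j+1$ leaves. By (9), the next step lowers the impurity by at least
$$\frac{B_0+2\eta}{\Lambda(j+1)} .$$
These drops sum to at least $B_0+2\eta$. This forces $E_t\le0$, a contradiction, and (5) follows.

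Now let $G$ be arbitrary. Lemma 5.1 and (5), applied with $\eta/6$, give an integer $N=\eta^{-O(1)}$, depending only on $\eta$, such that
$$G(T_N)\le\mathcal L(S)+\eta\,G(T_0). \tag{13}$$
This is trivial if the root is pure.

For general $t_0$, put $G_0=G(T_{t_0})$ and $M=\lceil144N(t_0+1)/\eta^2\rceil$. At some time $j\in[t_0,t_0+M)$, the largest weighted drop is at most $G_0/M$. Below each leaf $\ell$ of $T_{t_0}$, the splits made by time $j$ form a run of **TopDown** on the conditional distribution at $\ell$.

If that run has at least $N$ splits, then by (13) its subtree contributes at most $\eta\mathcal G_\ell$ to $G(T_j)-\mathcal L(S)$. The other subtrees have at most $N(t_0+1)$ leaves $z$ in all. By Lemma 5.2(i) and Cauchy–Schwarz, they contribute at most
$$\sum_zw_za_z\le12\sum_z\sqrt{w_zg_z\,\mathcal G_z}\le12\,G_0\sqrt{N(t_0+1)/M}\le\eta G_0 .$$
Thus $G(T_{t_0+M})\le\mathcal L(S)+2\eta G_0$. Replacing $\eta$ by $\eta/2$ completes the proof. □(Theorem 4.3)

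### 5.5 How the Criterion Enters.

From now on $G$ is a standard criterion. We need two facts about a round. The first is that the tree quickly comes within a moderate factor of $\mathcal L(S)$.

By symmetry and Jensen's inequality, splitting the root with a test of error $\xi$ leaves impurity at most $G(\xi)$. For the square-root criterion, Lemma 5.1 extends this to every node. A test with error $\xi$ on the balanced distribution at $v$ gives
$$\mathcal G_0+\mathcal G_1\le G(\xi)\,\mathcal G_v. \tag{14}$$

**Lemma 5.6** *Suppose $\mathcal L(S)\le z$, where $z\in[\epsilon,1]$ and $\epsilon\le1/8$. For Gini, $G(T_1)\le4z$. For entropy, $G(T_1)\le z\log_2(e/\epsilon)$. For the square root, $G(T_{t_0})\le26z$ for some $t_0\le18\log_2(1/\epsilon)$.*

**Proof:** Each example misclassified by $\mathbf 1[S>1/2]$ has loss at least $G(1/2)=1$. So this test has error $\xi\le\mathcal L(S)$. The first two claims follow from $4\xi(1-\xi)\le4\xi$ and $H(\xi)\le\xi\log_2(e/\xi)$, since the last expression increases on $(0,1]$.

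For the square root, let $\mathcal L_v$ be the part of $\mathcal L(S)$ incurred in $v$. By Lemma 5.1, some threshold of $S$ has balanced error at most $\mathcal L_v/\mathcal G_v$ at an impure node $v$. By (14), the best split satisfies
$$\mathcal G_0+\mathcal G_1\le2\sqrt{\mathcal G_v\mathcal L_v}. \tag{15}$$

Let $V_j$ be the greedy tree cut at depth $j$. Cauchy–Schwarz gives $G(V_{j+1})/(4z)\le\sqrt{G(V_j)/(4z)}$. Let $N=2^d$ be the least power of two that is at least $\log_2(1/\epsilon)$. Then $G(V_d)\le4z(1/\epsilon)^{1/N}\le8z$.

Fewer than $N$ splits occur at depth less than $d$, and all deeper splits together lower the impurity by at most $8z$. So at some time $t_0\le9N$, the largest weighted drop is at most $z/N$. At that time:

- Leaves of depth at least $d$ have total impurity at most $8z$.
- Leaves with $\mathcal G_\ell\le16\mathcal L_\ell$ have total impurity at most $16z$.
- There are at most $N$ other leaves. By (15), each has weighted drop at least $\mathcal G_\ell/2$, so their total impurity is at most $2z$.

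These sum to at most $26z$. □(Lemma 5.6)

The second fact is the only use of the Weak Hypothesis Assumption. Up to constants, its local bounds are those of [10]. We include short proofs.

**Lemma 5.7** *Assume advantage $\gamma$. For the square root, every best split satisfies $\mathcal G_0+\mathcal G_1\le\mu\mathcal G_v$. For the other two criteria, every tree satisfies $\sum_\ell w_\ell g_\ell\ge\varphi(G(T))$, where $\varphi(z)=\gamma^2z^2$ for Gini and $\varphi(z)=\gamma^2z/\ln(4/z)$ for entropy.*

**Proof:** At an impure node with mean $q$, let $h\in F$ have balanced error at most $1/2-\gamma$. The first claim is (14).

Let $h_1$ and $h_0$ be the probabilities that $h=1$ in the two classes at this node. Then $h_1-h_0\ge2\gamma$. With $\tau=qh_1+(1-q)h_0$, the Gini drop of $h$ is
$$\frac{4q^2(1-q)^2(h_1-h_0)^2}{\tau(1-\tau)}\ \ge\ 4\gamma^2G(q)^2. \tag{16}$$
Jensen's inequality gives the claim for Gini.

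The entropy drop is the mutual information between $h$ and $y$. By Pinsker's inequality it is at least
$$2q(1-q)(h_1-h_0)^2\ge4\gamma^2\min(q,1-q).$$
Hence $\sum_\ell w_\ell g_\ell\ge4\gamma^2\xi$, where $\xi=\mathrm{err}(T)$. Moreover, $z=G(T)$ satisfies $z\le H(\xi)\le\xi\log_2(e/\xi)\le2\sqrt\xi$. So $\xi\ge z^2/4$, and then $z\le\xi\log_2(4e/z^2)\le3\xi\ln(4/z)$. □(Lemma 5.7)

### 5.6 Finishing Up: The Recurrence Across Rounds.

**Proof of Theorem 4.1:** The initial score has loss $1$. By (2), each later score has loss equal to the impurity of its tree. Consider one round, with incoming score $S$, and put $z=\max(\mathcal L(S),\epsilon)$. The first $t_1$ splits will recover $S$, and the rest will improve on it.

*The square-root criterion.* Apply Lemma 5.6, and then Theorem 4.3 with $\eta=\gamma^2/26$. This gives a time $t_1\le\gamma^{-O(1)}\ln(1/\epsilon)$ at which
$$z_1:=G(T_{t_1})\le(1+\gamma^2)z .$$
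By (3), $z_1^\kappa\le2z^\kappa$. Choose $C$ so that $t_*\ge4(t_1+1)$.

Put $p=\kappa/(\kappa+1)$, so that $2^{1-p}\mu^p=1$. Lemma 5.7 and concavity give $\mathcal G_0^p+\mathcal G_1^p\le\mathcal G_v^p$. Hence at every time $j\ge t_1$,
$$\sum_\ell\mathcal G_\ell^p\le(t_1+1)^{1-p}z_1^p .$$
Let $\Delta_j=G(T_j)-G(T_{j+1})$. Since $1-\mu\ge2\gamma^2$, every leaf of $T_j$ has $\mathcal G_\ell\le\Delta_j/(2\gamma^2)$. Writing $\mathcal G_\ell=\mathcal G_\ell^p\,\mathcal G_\ell^{1-p}$ and summing, we get
$$G(T_j)^{\kappa+1}\le(t_1+1)\,z_1^\kappa\,\Delta_j/(2\gamma^2).$$
Unless the impurity reaches zero, convexity and (3) now give
$$G(T_{j+1})^{-\kappa}-G(T_j)^{-\kappa}\ \ge\ \kappa\,\Delta_j\,G(T_j)^{-\kappa-1}\ \ge\ \frac{z_1^{-\kappa}}{2(t_1+1)} .$$
Summing over $t_1\le j<t$ yields
$$G(T_t)^\kappa\le2(t_1+1)z_1^\kappa/t\le z^\kappa\,t_*/t .$$
So the outgoing loss is at most $(t_*/t)^{1/\kappa}\max(\mathcal L(S),\epsilon)$. Under (4), the loss after $K$ rounds is at most $\epsilon$.

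*Entropy and Gini.* Let $\Phi(r)=\int_r^1ds/\varphi(s)$. This function is decreasing, and $\Phi(\epsilon)\le W$. Take
$$\eta=\frac{\gamma^2}{\ln(4/\epsilon)\log_2(e/\epsilon)}\ \text{ for entropy},\qquad \eta=\frac{\gamma^2\epsilon}4\ \text{ for Gini}.$$
Lemma 5.6 gives $\eta\,G(T_1)\le\varphi(z)$. By Theorem 4.3, the impurity at time $t_1=\lceil2\eta^{-C_0}\rceil$ is at most $z+\varphi(z)$. Since $\varphi$ is increasing, $\Phi(G(T_{t_1}))\ge\Phi(z)-1$.

By Lemma 5.7, the step from $T_j$ lowers the impurity by at least $\varphi(G(T_j))/(j+1)$. It therefore raises $\Phi$ by at least $1/(j+1)$. Choose $C$ so that $t_*\ge e(t_1+1)$. Then
$$\Phi(G(T_t))\ge\Phi\big(\max(\mathcal L(S),\epsilon)\big)+\ln(t/t_*).$$
Again, (4) makes the loss after $K$ rounds at most $\epsilon$. In all three cases the error is at most $\epsilon/2$.

*Samples.* The assumption also applies to the empirical distribution, so the training error is at most $\epsilon/2$. As a function on $X$, the output is determined by the shapes of the trees, the ranking of the leaves of each tree by predicted value, the tests, and the final leaf labels. Each test is a member of $F$ or a cut in the previous ranking. So the output lies in a fixed class of $\exp(O(Kt\ln(|F|+t)))$ functions.

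By the Chernoff bound, a function with error above $\epsilon$ has training error at most $\epsilon/2$ on $m$ examples with probability at most $e^{-m\epsilon/8}$. A union bound finishes the proof. □(Theorem 4.1)

The constant $\beta$ from Lemma 5.4 is tiny, so $C$ is very large. We do not know the true power of $1/\gamma$ in the required tree size. For the square-root criterion, Theorem 4.2(b) shows that it is at least one.

## Appendix

All three instances for Theorem 4.2 use a variant of the majority example of [10]. Take $n\ge1/\gamma$ and $p=\lceil(1/2+\gamma)n\rceil/n$, so that $2\gamma\le2p-1\le4\gamma$. Given $y$, the input contains a uniformly random $n$-bit string that agrees with $y$ in exactly $pn$ places. Given $y$, this string is independent of the rest of the input.

Let $X$ be the support of the resulting distribution, let $f$ be the majority of the string, and let $F$ include its $n$ coordinates. At every point of $X$, a random coordinate is correct with probability $p$. So the Weak Hypothesis Assumption holds with advantage $\gamma$.

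**Proof of (a):** Let $y$ be uniform, with no other attributes. Evaluate the $K$ trees in order. The outcome of each threshold test is determined by the earlier leaves. So the output is computed by one tree over $F$ with $N\le(t+1)^K$ leaves. We may assume that no path repeats a coordinate.

For small $\epsilon$, let $d$ be the largest even integer with $\mu^d/(8(d+1))>\epsilon$. Extend the leaves of depth less than $d$ to depth $d$ by querying fresh coordinates, keeping their labels. There are $\binom d{d/2}$ paths of length $d$ with equally many zeros and ones. As $n\to\infty$, the probability of each such path tends to $(\mu/2)^d$ under both classes. Choose $n$ so that it is at least half of this limit.

Fewer than $N$ of these paths end at internal nodes. If $N\le\frac12\binom d{d/2}$, the error is therefore at least
$$\tfrac12\tbinom d{d/2}\cdot\tfrac14(\mu/2)^d\ \ge\ \frac{\mu^d}{8(d+1)}\ >\ \epsilon .$$
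So error $\epsilon$ requires $N>2^d/(2(d+1))$. Since $d=(1-o(1))\ln(1/\epsilon)/\ln(1/\mu)$, the claim follows.

**Proof of (b):** Let $N\le2t$ be the least power of two exceeding $t$, and put $\sigma=10\gamma$. Let $y$ be uniform. Add an attribute $z\in\{1,\dots,N\}$ whose distribution is proportional to $e^{\sigma z}$ on positive examples and to $e^{-\sigma z}$ on negative ones. Include all thresholds of $z$ in $F$.

A node consisting of $j$ consecutive values of $z$ has impurity $c\sinh(\sigma j/2)$, where $c$ does not depend on the node. For even $j$, strict convexity shows that its best threshold is the midpoint. That split multiplies the impurity by
$$1/\cosh(\sigma j/4)\le\sqrt{1-\tanh^2(5\gamma)}<\sqrt{1-16\gamma^2}.$$
A coordinate test multiplies it by $2\sqrt{p(1-p)}\ge\sqrt{1-16\gamma^2}$. So as long as some leaf contains two or more values of $z$, halving a longest leaf beats every coordinate test at every leaf. Since $t<N$, all $t$ splits are thresholds of $z$.

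The resulting score is nondecreasing in $z$, so it supplies no new test. The same argument then applies in every round, and the output depends only on $z$. Each value of $z$ has probability at least $e^{-\sigma N}/N$ under both classes. The error is thus at least $\frac12e^{-\sigma N}\ge\frac12e^{-20\gamma t}$.

**Proof of (c):** Let $\Pr[y=1]=2\epsilon$, and put $M=\lfloor1/(400\gamma^2\epsilon)\rfloor\ge1$. Add an attribute that divides the positive examples into $M$ blocks of equal mass. Include the indicator of each block in $F$.

We claim that every tree has at most one impure leaf, and that this leaf consists of all the negative examples and some whole blocks. At such a leaf, $q\le2\epsilon\le1/4$. By the formula in (16), with $\tau\in[1/4,3/4]$, a coordinate test has weighted drop at most
$$4(2\epsilon)^2(4\gamma)^2\cdot\tfrac{16}3<1400\gamma^2\epsilon^2 .$$
Removing one remaining block has weighted drop at least
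$$(2\epsilon/M)\cdot4(1-q)^2\ge1800\gamma^2\epsilon^2 .$$
So no coordinate is ever tested. By induction, the previous score is $1$ on blocks already removed and constant elsewhere. Its thresholds can therefore only remove those blocks again. This proves the claim, and shows that each split removes at most one block not removed before.

The error equals the mass of the blocks left in the impure leaf. Error $\epsilon$ therefore requires $Kt\ge M/2\ge1/(1600\gamma^2\epsilon)$. □(Theorem 4.2)
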